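# Near-optimal higher-order methods for convex-concave min-max optimization on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the deterministic $k$-th order query complexity of geodesically convex-concave min-max problems on Hadamard manifolds, for every $k\ge2$ and every level of curvature. Suppose that the sectional curvature is at least $-K$, that a saddle point lies within distance $D$ of the starting point, and that the $k$-th derivative is $L_k$-Lipschitz on a ball of radius $O(D)$. With $N=L_kD^k/\varepsilon\ge1$, the number of queries needed to reach gradient norm $\varepsilon$, in the worst case over manifolds and dimensions, is
$$\widetilde\Theta\big(N^{2/(3k-1)}+\min\{\sqrt K\,D,\;N^{1/k}\}\big).$$
The cost of curvature is therefore additive, and it saturates. One method attains the bound without knowing $K$. It solves geometric subproblems that use no queries and whose cost is not counted. We obtain the analogous result for strongly convex-concave problems. For these we also give two explicit second-order methods with curvature-free rates, of exponent $1/2$ on symmetric Hadamard manifolds and $2/3$ on all complete manifolds. The corresponding exponent for Riemannian Hamiltonian descent is $1$.

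## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y),\tag{1.1}$$
in which $f$ is smooth, geodesically convex in $x$ and geodesically concave in $y$ (g-convex-concave). Its saddle points are the zeros of the min-max gradient $F=(\operatorname{grad}_xf,-\operatorname{grad}_yf)$ on $\mathcal M=\mathcal M_x\times\mathcal M_y$.

Han, Mishra, Jawanpuria, Kumar and Gao [9] solve (1.1) by descending the Hamiltonian $\mathcal H=\frac12\|F\|^2$. Let $f$ be $\mu$-strongly g-convex-concave, and let $f$, its gradient and its Hessian have Lipschitz constants $L_0,L_1,L_2$. Their method then halves $\|F\|$ in $O((L_0L_2+L_1^2)/\mu^2)$ steps. This bound does not involve curvature, unlike the extragradient bounds of [12, 20].

That result raises two questions. How fast can a second-order method be if its rate may not depend on curvature? And how much does a given amount of curvature cost? We answer both on Hadamard manifolds, and for derivatives of every order $k\ge2$.

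### Contributions

Consider first strongly g-convex-concave problems with $\|F(p_0)\|\le G$, on a Hadamard manifold of curvature at least $-K$. Under Assumption 1 below, set
$$N=\frac{L_kG^{k-1}}{\mu^k},\qquad \zeta=\frac{\sqrt K\,G}{\mu},\qquad Q(N,\zeta)=N^{2/(3k-1)}+\min\{\zeta,N^{1/k}\}.\tag{1.2}$$
We show that $O(Q\log(2N)+\log\log(1/\epsilon))$ queries suffice to reach $\|F\|\le\epsilon G$ (Theorem 3.4). We also show that deterministic methods need $\Omega(Q/\log(2N))$ queries (Theorem 4.3). The same function $Q$ governs problems that are only g-convex-concave (Theorem 3.5 and Corollary 4.4), where $\mathcal H$ need not satisfy a Polyak–Łojasiewicz condition.

For second-order methods, this gives three regimes.

| Curvature | $\zeta\le N^{2/5}$ | $N^{2/5}\le\zeta\le N^{1/2}$ | $\zeta\ge N^{1/2}$ |
|---|---|---|---|
| Queries, up to logarithms | $N^{2/5}$ | $\zeta$ | $N^{1/2}$ |

Curvature thus costs nothing until $\zeta$ reaches $N^{2/5}$, and the best curvature-free exponent is $1/2$. No bound on $L_1$ is needed. We count evaluations of full derivatives, whereas each step in [9] uses one Hessian-vector product.

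The method behind these upper bounds solves equations that involve the geometry of $\mathcal M$. For strongly g-convex-concave problems we also give two methods whose only geometric operation is the exponential map. The first takes $O(\sqrt N+\log\log(1/\epsilon))$ steps on symmetric Hadamard manifolds, such as hyperbolic spaces and positive definite matrices. The second takes $O(N^{2/3}+\log\log(1/\epsilon))$ steps on any complete manifold.

### Organization

Section 2 fixes the setting and reviews earlier work. Section 3 presents and analyzes the main method, and Section 4 proves the lower bounds. Sections 5 and 6 treat the two explicit methods. Section 7 lists what remains open.

## 2. Preliminaries

### 2.1. Riemannian geometry and the problem class

**Notations.** Manifolds are connected, complete and finite-dimensional. We write $\nabla$ for the Levi-Civita connection and $B(p,r)$ for a closed ball. The map $\Gamma_q^p$ is parallel transport along the geodesic under discussion. Tensors carry the operator norm. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the order $k\ge2$.

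**Monotone fields.** A smooth field $V$ is *$\mu$-strongly monotone* if $\langle\nabla_\xi V,\xi\rangle\ge\mu\|\xi\|^2$ for all $\xi$, and *monotone* if this holds with $\mu=0$. Integration along a geodesic gives
$$\langle\Gamma_q^pV(q)-V(p),\xi\rangle\ge\mu\|\xi\|^2,\qquad q=\operatorname{Exp}_p(\xi).\tag{2.1}$$
In particular,
$$\mu\,d(p,q)\le\|V(p)\|+\|V(q)\|.\tag{2.2}$$
If $f$ is $\mu$-strongly g-convex-concave, then $F$ is $\mu$-strongly monotone. Our upper bounds use only this property, so they also apply to monotone games.

**Assumption 1.** The field $F$ is $\mu$-strongly monotone with $\mu>0$, and $\|F(p_0)\|\le G$. Moreover, $\|\nabla^kF\|\le L_k$ on $\mathcal B=B(p_0,11G/\mu)$.

For $k=2$, the last condition says that $\operatorname{Hess}f$ is $L_2$-Lipschitz on $\mathcal B$. By (2.2),
$$\|F(p)\|\le G\quad\Longrightarrow\quad B\big(p,\,9\|F(p)\|/\mu\big)\subset\mathcal B.\tag{2.3}$$

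**Queries.** A method knows $\mathcal M$, $p_0$ and the constants in the assumptions. A query at $q$ returns $F(q),\dots,\nabla^{k-1}F(q)$. These define the model
$$m_q(z)=\Gamma_q^z\sum_{j=0}^{k-1}\frac1{j!}\nabla^jF(q)[\xi,\dots,\xi],\qquad z=\operatorname{Exp}_q(\xi).$$
If the geodesic from $q$ to $z$ stays in $\mathcal B$, Taylor's theorem in a parallel frame gives
$$\|F(z)-m_q(z)\|\le L_k\|\xi\|^k/k!.\tag{2.4}$$

**Hadamard manifolds.** These are simply connected and have nonpositive sectional curvature, so each $\operatorname{Exp}_p$ is a diffeomorphism. We use four standard facts. The first three are comparison theorems [4], and the last follows from Brouwer's theorem.

- **(H1)** The map $\operatorname{Exp}_p^{-1}$ is $1$-Lipschitz.
- **(H2)** The field $z\mapsto-\operatorname{Exp}_z^{-1}(p)$ is $1$-strongly monotone.
- **(H3)** If the curvature is at least $-K$, then $\operatorname{Exp}_p$ is $2$-Lipschitz on the ball of radius $1/\sqrt K$ about the origin.
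- **(H4)** A continuous field on a ball that points strictly outward on the boundary has a zero.

By (2.1) and (H4), a strongly monotone field has a unique zero. We allow $K=\infty$, meaning that no lower curvature bound is assumed.

### 2.2. Min-max optimization

**In Euclidean space.** Hamiltonian and consensus methods are studied in [1, 15]. Monteiro and Svaiter [16] combine proximal steps, Newton steps and a bisection on the stepsize, and we use the same three ingredients. Higher-order extensions appear in [2], a faster second-order rate in [5], and near-optimal higher-order bounds in [14]. A related lower bound for fixed-point problems is proved in [11]. We do not claim the flat case $K=0$ as new. We include its proof because our normalization differs.

**On Riemannian manifolds.** The extragradient rates in [10, 12, 20] are multiplied by curvature-dependent factors. Cai et al. [3] obtain a curvature-free rate for gradient descent ascent by comparing $\|F\|$ at the two ends of one geodesic, and Lemma 3.1 builds on that idea. Roux, Martínez-Rubio and Pokutta [19] nearly match the Euclidean first-order query complexity on Hadamard manifolds. Like us, they do not charge for geometric subproblems. All these bounds depend polynomially on $L_1$.

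Hyperbolic lower bounds originate with Hamilton and Moitra [7] and Criscitiello and Boumal [6]. Section 4.2 is a higher-order version of their argument. For minimization, the effect of curvature on higher-order methods is studied by Han [8].

## 3. Proximal Hamiltonian method

Our method measures progress by $\mathcal H$, but moves by approximate proximal steps. The following inequality holds on every complete manifold.

**Lemma 3.1 (Decrease of the Hamiltonian).** *Let $F$ be $\mu$-strongly monotone and $0<\tau=\mu\eta\le1$. Put $q=\operatorname{Exp}_p(-\eta w)$ and $E=\Gamma_q^pF(q)-w$. Then*
$$\|F(q)\|^2\le(1-\tau/4)\|F(p)\|^2-\tfrac12\|F(p)-w\|^2+\|E\|^2.$$

*Proof.* Write $F^+=\Gamma_q^pF(q)$ and $a=\|F(p)-w\|$. By (2.1), $\langle F^+-F(p),w\rangle\le-\tau\|w\|^2$. Hence
$$\|F^+\|^2-\|F(p)\|^2=\|E\|^2-a^2+2\langle F^+-F(p),w\rangle\le\|E\|^2-a^2-2\tau\|w\|^2.$$
Finally, $\frac12a^2+2\tau\|w\|^2\ge\frac\tau2(a^2+\|w\|^2)\ge\frac\tau4\|F(p)\|^2$. ∎

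The term $\|F(p)-w\|^2$ is important. When a gradient step predicts the proximal point badly, this term shows that the proximal step decreases $\mathcal H$ by a large amount.

From now until Section 6, $\mathcal M$ is a Hadamard manifold. We compute proximal points by a Newton-type iteration that replaces $F$ by its model and keeps the geometric term exact. As a result, no curvature term enters its analysis.

Let $Y$ be a known field such that $V=\eta F+Y$ is $1$-strongly monotone, with zero $z^*$. Given $q_0$ and $\rho_0$, set $\rho_{j+1}=2\eta L_k\rho_j^k$. Step $j$ costs one query and is
$$\text{find }q_{j+1}\in B(q_j,2\rho_j)\ \text{ with }\ \eta\,m_{q_j}(q_{j+1})+Y(q_{j+1})=0.\tag{3.1}$$

**Lemma 3.2 (Curvature-free correction).** *Suppose that $4\eta L_k\rho_0^{k-1}\le1$ and that $\|\nabla^kF\|\le L_k$ on $B(q_0,4\rho_0)$. Then $\rho_j\le2^{1-2^j}\rho_0$, and the following hold.*

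1. *If $d(q_j,z^*)\le\rho_j$, then step $j$ has a solution.*
2. *Every solution satisfies $d(q_{j+1},z^*)\le\|V(q_{j+1})\|\le\rho_{j+1}$.*

*In particular, if step $0$ has a solution, then so do all later steps.*

*Proof.* We have $\rho_{j+1}/\rho_0\le\frac12(\rho_j/\rho_0)^k$. This gives the bound on $\rho_j$, and also $\rho_{j+1}\le\rho_j/2$. All the balls in (3.1) therefore lie in $B(q_0,4\rho_0)$.

Let $\widetilde V=\eta m_{q_j}+Y$. Since $2^k/k!\le2$, (2.4) gives $\|\widetilde V-V\|\le\rho_{j+1}$ on $B(q_j,2\rho_j)$. Together with (2.2), this proves part 2.

For part 1, note that $B(z^*,\rho_j)\subset B(q_j,2\rho_j)$. On the boundary of the smaller ball, the outward component of $V$ is at least $\rho_j$, by (2.1). That of $\widetilde V$ is then at least $\rho_j/2$, and (H4) applies. ∎

At the current point $p$, let
$$g=\|F(p)\|,\qquad\Lambda=2^{k+1}L_kg^{k-1}/\mu^k.$$
Suppose $\Lambda>1$. To each $\tau\in[\Lambda^{-1/k},1]$ we attach the data
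$$\eta=\tau/\mu,\quad Y(z)=-\operatorname{Exp}_z^{-1}(p),\quad q_0=\operatorname{Exp}_p(-\eta F(p)),\quad\rho_0=2\eta g\,(\Lambda\tau^k)^{-1/(k-1)}.\tag{3.2}$$
Then $4\eta L_k\rho_0^{k-1}=1$ and $\rho_0\le2\eta g$. If $g\le G$, (2.3) gives $B(q_0,4\rho_0)\subset\mathcal B$, so Lemma 3.2 applies.

We call $\tau$ *admissible* if step $0$ has a solution. Testing this takes one query, at $q_0$.

> **Algorithm 1.** Proximal Hamiltonian method
>
> Start from $p=p_0$. While $\Lambda>1$, repeat steps 1 and 2.
>
> 1. If $1$ is admissible, set $\tau=1$. Otherwise bisect $[\Lambda^{-1/k},1]$, keeping an admissible left endpoint $\tau$ and an inadmissible right endpoint $\tau'$, until $\tau'-\tau\le\tau/(8\Lambda)$.
> 2. Run $J=\lceil\log_2\log_2(16\Lambda)\rceil$ steps of (3.1) with the data (3.2), and replace $p$ by $p^+=q_J$.
>
> Once $\Lambda\le1$, run (3.1) with $\eta=1/\mu$, $Y=0$, $q_0=p$ and $\rho_0=g/\mu$.

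### 3.1. Convergence analysis

**Proposition 3.3 (One iteration).** *Let Assumption 1 hold, let the curvature be at least $-K$, and suppose $g\le G$ and $\Lambda>1$. Then $\Lambda^{-1/k}$ is admissible, and*
$$\|F(p^+)\|^2\le\Big(1-\frac1{16\,S(g)}\Big)g^2,\qquad S(g)=\min\Big\{\Lambda^{1/k},\ \max\Big\{\Lambda^{2/(3k-1)},\frac{\sqrt K\,g}\mu\Big\}\Big\}.$$

*Proof.* Let $z_\tau=\operatorname{Exp}_p(-\eta w_\tau)$ be the zero of the field $V_\tau=\eta F+Y$ from (3.2). Then $\Gamma_{z_\tau}^pF(z_\tau)=w_\tau$, so $\|w_\tau\|\le g$ by Lemma 3.1. It follows that $d(q_0,z_\tau)\le2\eta g$. For $\tau=\Lambda^{-1/k}$ this bound equals $\rho_0$, which proves admissibility.

Now let $\tau$ be the selected value, and write $p^+=\operatorname{Exp}_p(-\eta w)$. The choice of $J$ gives $\rho_J\le\eta g/(4\Lambda)$. The error $E$ of Lemma 3.1 satisfies $\eta\|E\|=\|V_\tau(p^+)\|$. Lemma 3.2 and (H1) therefore yield
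$$\|E\|\le\frac g{4\Lambda},\qquad\|w-w_\tau\|\le\frac g{4\Lambda}.\tag{3.3}$$
Since $\tau\ge1/\Lambda$, we have $\|E\|^2\le\tau g^2/8$. Thus
$$\Delta:=1-\frac{\|F(p^+)\|^2}{g^2}\ \ge\ \frac\tau8+\frac{\|F(p)-w\|^2}{2g^2}.\tag{3.4}$$
In particular $\Delta\ge\Lambda^{-1/k}/8$, whatever the curvature.

It remains to show that $16\Delta\ge\min\{\Lambda^{-2/(3k-1)},\mu/(\sqrt Kg)\}$. This is clear if $\tau=1$. Otherwise, the bisection has produced an inadmissible $\tau'\le2\tau$. Put $\eta'=\tau'/\mu$. If $\eta'g\sqrt K>1$, then $\Delta\ge\tau'/16\ge\mu/(16\sqrt Kg)$, as required.

Assume therefore that $\eta'g\sqrt K\le1$, and set $\delta=\|F(p)-w_{\tau'}\|/g$. By (H3), the point $q_0$ attached to $\tau'$ lies within $2\eta'g\delta$ of $z_{\tau'}$. As $\tau'$ is inadmissible, Lemma 3.2 forces
$$\delta>(\Lambda\tau'^k)^{-1/(k-1)}\ge1/\Lambda.\tag{3.5}$$

We next transfer this bound from $\tau'$ to $\tau$. Since $V_{\tau'}(z_\tau)=(\eta'-\eta)F(z_\tau)$, (2.2) and (H1) give
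$$\|\eta w_\tau-\eta'w_{\tau'}\|\le d(z_\tau,z_{\tau'})\le(\eta'-\eta)g.$$
Hence $\|w_\tau-w_{\tau'}\|\le2g(\tau'-\tau)/\tau\le g/(4\Lambda)$. With (3.3) and (3.5), we obtain $\|F(p)-w\|\ge g\delta/2$. Then (3.4) gives
$$\Delta\ge\frac{\tau'}{16}+\frac18(\Lambda\tau'^k)^{-2/(k-1)}.$$
If $\tau'\ge\Lambda^{-2/(3k-1)}$, the first term is at least $\Lambda^{-2/(3k-1)}/16$. Otherwise the second term is. ∎

**Theorem 3.4 (Strongly g-convex-concave problems).** *Let Assumption 1 hold on a Hadamard manifold of curvature at least $-K$, where $K\in[0,\infty]$. Define $N,\zeta$ by (1.2), and let $N\ge1$ and $0<\epsilon<1/12$. Algorithm 1, which does not use $K$, finds a point with $\|F\|\le\epsilon G$ in*
$$O\big(Q(N,\zeta)\log(2N)+\log\log(1/\epsilon)\big)$$
*queries.*

*Proof.* By Proposition 3.3, $g$ decreases and so stays at most $G$. The function $S$ is nondecreasing, and $S\ge1$ while $\Lambda>1$. Hence at most $24\,S(2^{-i}G)$ iterations start with $g\in(2^{-i-1}G,2^{-i}G]$.

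Each power of $g$ in $S(g)$ has exponent at least $2/5$, so $S(2^{-i}G)\le2^{-2i/5}S(G)$. Summing over $i$ gives $O(S(G))=O(Q)$ iterations. Each uses $O(\log(2N))$ queries.

In the final phase, $4\eta L_k\rho_0^{k-1}\le\Lambda\le1$, and $B(p,4\rho_0)\subset\mathcal B$ by (2.3). Lemma 3.2 gives $\|F(q_j)\|\le\mu\rho_j\le2^{1-2^j}G$. ∎

### 3.2. Problems without strong convexity

The analysis above uses the bound on $\nabla^kF$ only through (2.4). It therefore applies unchanged to a strongly monotone sum $F+Z$, where $Z$ is any known smooth field and the model is $m_q+Z$. This lets us regularize without differentiating the distance function.

**Assumption 2.** The field $F$ is monotone and has a zero $p^*$ with $d(p_0,p^*)\le D$. Moreover, $\|\nabla^kF\|\le L_k$ on $B(p_0,60D)$.

**Theorem 3.5 (G-convex-concave problems).** *Let Assumption 2 hold on a Hadamard manifold of curvature at least $-K$, where $K\in[0,\infty]$. Let $N=L_kD^k/\varepsilon\ge1$. A method that does not use $K$ finds a point with $\|F\|\le\varepsilon$ in*
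$$O\big(Q(N,\sqrt KD)\log^2(2N)\big)$$
*queries.*

*Proof.* By (H2), the field $F_\nu(z)=F(z)-\nu\operatorname{Exp}_z^{-1}(p_0)$ is $\nu$-strongly monotone. Since $\|F_\nu(p^*)\|\le\nu D$, its zero lies within $2D$ of $p_0$.

Call $p$ *$\nu$-good* if $\|F_\nu(p)\|\le\nu D$. Such a point has $d(p,p_0)\le3D$, and therefore
$$\|F(p)\|\le4\nu D,\qquad\|F_{\nu/2}(p)\|\le5(\nu/2)D.$$

Let $\nu_0=2^{k+1}L_kD^{k-1}$. Apply Lemma 3.2 to $V=F_{\nu_0}/\nu_0$, with $q_0=p_0$ and $\rho_0=2D$. One step produces a $\nu_0$-good point.

Given a $\nu$-good point, start Algorithm 1 there on the field $F_{\nu/2}$, with $\mu=\nu/2$, $G=5\mu D$ and $\epsilon=1/13$. The ball required by Assumption 1 lies in $B(p_0,58D)$, and the output is $(\nu/2)$-good.

We stop when $4\nu D\le\varepsilon$, which takes $O(\log(2N))$ stages. In every stage, the parameters (1.2) are at most $CN$ and $5\sqrt KD$. Theorem 3.4 gives the result. ∎

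## 4. Lower bounds

In this section the manifold is fixed first and is known to the method. A query may be made anywhere, and may return the derivatives of $f$ of all orders. We regard the output of a method that makes $n-1$ queries as an $n$-th query point.

### 4.1. The flat example

We apply a resisting oracle [17] to a bilinear chain whose links are switched off near the origin.

**Proposition 4.1.** *Let $n\ge1$ and $\mathcal M_x=\mathcal M_y=\mathbb R^{2n+1}$. There are constants $G\le Cn^{3/2}$ and $L_k\le Cn$ with the following property. For every deterministic method making at most $n-1$ queries, some $1$-strongly convex-concave $f$ satisfies $\|F(0)\|\le G$ and $\|\nabla^kF\|\le L_k$ everywhere, while $\|F\|\ge G/12$ at the output.*

*Proof.* Fix a smooth $h:\mathbb R\to\mathbb R$ with $0\le h''\le1$, with $h=0$ on $[-2,2]$, and with $h''=1$ outside $[-3,3]$. Fix a smooth $b:\mathbb R^2\to\mathbb R$ that vanishes on the unit disc and satisfies $b(s,t)=st$ outside the disc of radius $2$. Let $c_0=2\sup\max\{|b_{ss}|,|b_{tt}|\}$.

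Let $\vartheta\in(0,1)$ solve $1/\vartheta-\vartheta=1/n$. Then $\vartheta^{2n}\ge1/e$. For a number $a>0$ chosen below, put $\beta=a\sqrt n(1+\vartheta)$.

Take orthonormal vectors $e_0,\dots,e_{2n}$, with the even ones in $\mathcal M_x$ and the odd ones in $\mathcal M_y$. Writing $z_i=\langle e_i,p\rangle$, define
$$\begin{aligned}f={}&\tfrac12(1+nc_0)(\|x\|^2-\|y\|^2)-\tfrac12nc_0z_0^2-\beta z_0+\sqrt n\,z_0z_1+n\vartheta\,h(z_{2n})\\&-nc_0\sum_{i=1}^{2n}(-1)^ih(z_i)+n\sum_{i=1}^{2n-1}(-1)^ib(z_i,z_{i+1}).\end{aligned}$$

*Regularity.* The Hessians in $x$ and in $y$ are diagonal in orthonormal bases extending the $e_i$. The pure second derivatives of $b$ with respect to $z_i$ vanish unless $|z_i|\le2$, and there $h''(z_i)=0$. The choice of $c_0$ thus gives $(-1)^i\partial_i^2f\ge1$, so $f$ is $1$-strongly convex-concave.

The derivatives of $h$ and $b$ of order $k+1$ are bounded, and each $z_i$ occurs in boundedly many terms. Hence $\|\nabla^kF\|\le Cn$. Also, $\|F(0)\|=\beta\le G:=2a\sqrt n$.

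*Resisting oracle.* Fix $e_0$ and $e_1$. When the method names its $t$-th point $p_t$, choose $e_{t+1}$ orthogonal to $p_1,\dots,p_t$. Choose the vectors that remain at the end orthogonal to all $n$ points. The dimension is large enough for these choices.

Near $p_t$, the terms $h(z_j)$ and $b(z_j,z_{j+1})$ with $j>t$ vanish identically. The answer at $p_t$ therefore depends only on $e_0,\dots,e_{t+1}$, so the construction is consistent. The output $p_n$ has $z_j=0$ for all $j>n$.

*Residual.* Let $\bar p=a\sqrt n\,e_0+a\sum_{i\ge1}\vartheta^ie_i$. If $h(s)$ were $s^2/2$ and $b(s,t)$ were $st$, the components of $F$ along $e_0$, $e_1$, $e_i$ for $1<i<2n$, and $e_{2n}$ would be
$$z_0+\sqrt nz_1-\beta,\qquad z_1+nz_2-\sqrt nz_0,\qquad z_i+n(z_{i+1}-z_{i-1}),\qquad(1+n\vartheta)z_{2n}-nz_{2n-1}.$$
All of these vanish at $\bar p$. The true components differ from them by $O(n)$, uniformly in $p$. Thus $\|F(\bar p)\|\le C_1n^{3/2}$, with $C_1$ independent of $a$.

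Take $a=6C_1n$. Since $\|p_n-\bar p\|\ge a\sqrt n/3$, (2.2) gives
$$\|F(p_n)\|\ge a\sqrt n/3-C_1n^{3/2}=G/12.\qquad∎$$

### 4.2. The hyperbolic example

**Proposition 4.2.** *Let $n\ge1$, let $\mathcal M_x$ be the hyperbolic plane of curvature $-1$, and let $\mathcal M_y=\mathbb R$. There are a number $R\le Cn\log(2n)$ and constants $\mu=\frac12$, $G=3R$ and $L_k\le CR$ with the following property. For every deterministic method making at most $n-1$ queries, some $\mu$-strongly g-convex-concave $f$ satisfies $\|F(p_0)\|\le G$ and $\|\nabla^kF\|\le L_k$ on $B(p_0,60G/\mu)$, while $\|F\|\ge G/12$ at the output.*

*Proof.* We use the upper half-plane model. Write $t=\operatorname{Im}x$ and take $p_0=(\mathrm i,0)$. With $C_2$ a large constant, set
$$\lambda=C_2n^4,\qquad R=n\log\lambda,\qquad\omega=\lambda^{-2n},\qquad r_j=\lambda^{1/2-j}.$$
Given bits $\sigma_1,\dots,\sigma_n$, let $\alpha_j=\sum_{i\le j}\sigma_i\lambda^{-i}$ and
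$$\psi_j(x)=2+\log\cosh d(x,\alpha_j+\mathrm i\omega)=2+\log\frac{|x-\alpha_j|^2+\omega^2}{2t\omega}.$$
The identity $\operatorname{Hess}\cosh d=(\cosh d)\,\mathrm{id}$ gives
$$\operatorname{Hess}\psi_j=\mathrm{id}-\mathrm d\psi_j\otimes\mathrm d\psi_j,\qquad\|\mathrm d\psi_j\|\le1.\tag{4.1}$$
By induction, the covariant derivatives of $\psi_j$ of orders $1,\dots,k+1$ are bounded by $C$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$u_j=\chi\Big(\frac{|x-\alpha_{j-1}|}{r_j}\Big)(\psi_j-\psi_{j-1}),\qquad\psi=\psi_0+\sum_{j=1}^nu_j,\qquad f(x,y)=\tfrac12\psi(x)^2-\tfrac12y^2.$$
For $1\le j\le n+1$, let $U_j=\{|x-\alpha_{j-1}|\le2r_j\}$. The function $u_j$ is supported in $U_j$. For large $C_2$, the set $U_{j+1}$ lies in $\{|x-\alpha_{j-1}|<r_j\}$, and the two values of $\sigma_j$ give disjoint sets $U_{j+1}$.

It follows that $\psi=\psi_{j-1}+u_j$ on the half-annulus $A_j=\{r_j\le|x-\alpha_{j-1}|\le2r_j\}$. Away from these half-annuli, $\psi$ locally equals one of the $\psi_j$.

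*Regularity.* On $A_j$, use the variable $X=(x-\alpha_{j-1})/r_j$. Then
$$\psi_j-\psi_{j-1}=\log\frac{|X-\sigma_j\lambda^{-1/2}|^2+(\omega/r_j)^2}{|X|^2+(\omega/r_j)^2},\qquad1\le|X|\le2.$$
So the Euclidean derivatives of $u_j$ of order $l\le k+1$ are at most $C\lambda^{-1/2}r_j^{-l}$ on $A_j$.

The coordinate fields multiplied by $t$ form an orthonormal frame with constant connection coefficients. Since $t\le2r_j$ on $A_j$, we obtain there
$$|u_j|\le C\lambda^{-1/2},\qquad\|\nabla^lu_j\|\le C\lambda^{-1/2}\,t/r_j\quad(1\le l\le k+1).$$
On $A_j$ we also have $1\le\psi\le C+2R+\log(r_j/t)$, and hence $\psi t/r_j\le CR$. Using (4.1),
$$\operatorname{Hess}\tfrac12\psi^2=\mathrm d\psi\otimes\mathrm d\psi+\psi\,(\mathrm{id}-\mathrm d\psi_{j-1}\otimes\mathrm d\psi_{j-1})+\psi\operatorname{Hess}u_j\succeq(1-CR\lambda^{-1/2})\,\mathrm{id}.$$
This is at least $\frac12\mathrm{id}$ when $C_2$ is large. Away from the $A_j$, the Hessian is at least $\mathrm{id}$. Thus $f$ is $\frac12$-strongly g-convex-concave.

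We have $\|F(p_0)\|\le\psi_0(\mathrm i)\le3R$. The covariant derivatives of $\psi$ of orders $1,\dots,k+1$ are bounded by $C$ everywhere. On the ball of radius $360R$ it follows that $\psi\le CR$ and $\|\nabla^kF\|\le CR$.

*Resisting oracle.* When the method names its $j$-th point $(x_j,y_j)$, choose $\sigma_j$ so that $x_j\notin U_{j+1}$. Near that point, $f$ depends only on $\sigma_1,\dots,\sigma_j$.

*Residual.* The saddle point is $(x^*,0)$ with $x^*=\alpha_n+\mathrm i\omega$, because $\psi=\psi_n$ near $x^*$. The output satisfies $|x_n-\alpha_n|>2r_{n+1}$, so
$$\cosh d(x_n,x^*)\ge\frac{|x_n-\alpha_n|}{2\omega}\ge\lambda^{n-1/2}.$$
Hence $d(x_n,x^*)\ge R/2$, and (2.2) gives $\|F\|\ge R/4=G/12$ at the output. ∎

### 4.3. Matching the upper bounds

**Theorem 4.3.** *Let $\mu,G,L_k>0$ and $K\in[0,\infty]$, with $N\ge1$ in (1.2). Let $\epsilon<1/12$. There is a product of Hadamard manifolds, of curvature at least $-K$, on which the following holds. Every deterministic method that reaches $\|F\|\le\epsilon G$ for all problems (1.1) satisfying Assumption 1 makes at least*
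$$c\,Q(N,\zeta)/\log(2N)-1$$
*queries in the worst case. This remains true if $\mathcal B$ is enlarged to $B(p_0,60G/\mu)$.*

*Proof.* By rescaling the metric and $f$, we can give $\mu$ and $G$ any values without changing $N$ or $\zeta$. It is therefore enough to use examples whose two parameters are at most $N$ and $\zeta$.

The parameters in Proposition 4.1 are at most $Cn^{(3k-1)/2}$ and $0$. This allows $n=\lfloor cN^{2/(3k-1)}\rfloor$.

The parameters in Proposition 4.2 are at most $CR^k$ and $6R$. This allows $n=\lfloor c\min\{\zeta,N^{1/k}\}/\log(2N)\rfloor$.

Choose the example with the larger $n$. If both values are $0$, the bound is trivial. ∎

**Corollary 4.4.** *Under Assumption 2, with $N=L_kD^k/\varepsilon\ge1$, deterministic methods need at least $c\,Q(N,\sqrt KD)/\log(2N)-1$ queries in the worst case to reach $\|F\|\le\varepsilon$ on Hadamard manifolds of curvature at least $-K$.*

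*Proof.* For $N\ge13$, apply Theorem 4.3 with the enlarged ball, $G=13\varepsilon$, $\mu=G/D$ and $\epsilon=1/13$. By (2.2), the saddle point lies within $D$ of $p_0$. For $N<13$, the bound is trivial when $c$ is small. ∎

## 5. A consensus method on symmetric spaces

We now take $k=2$ and give a method that avoids the subproblem (3.1). Like the consensus methods of [9, 15], it combines a step along the min-max gradient with a step that decreases $\mathcal H$. For the latter we use Nesterov's modified Gauss–Newton step [18].

Write $g=\|F(p)\|$ and $N_p=L_2g/\mu^2$. Once $N_p\le1$, the methods of this section and the next switch to Newton steps $p^+=\operatorname{Exp}_p(-\nabla F(p)^{-1}F(p))$. These have length at most $g/\mu$, so (2.3) and (2.4) give $\|F(p^+)\|\le N_pg/2$. This phase takes $O(\log\log(1/\epsilon))$ steps.

> **Algorithm 2.** Long-step consensus method
>
> While $N_p>1$, repeat the following steps.
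>
> 1. Set $\eta=(8L_2g)^{-1/2}$ and $q=\operatorname{Exp}_p(-\eta F(p))$.
> 2. Minimize the convex function $\Phi(s)=\|F(q)+\nabla F(q)[s]\|+\frac{L_2}2\|s\|^2$ over $s\in T_q\mathcal M$.
> 3. Replace $p$ by $p^+=\operatorname{Exp}_q(s)$.

**Theorem 5.1.** *Let $\mathcal M$ be a Hadamard manifold whose curvature tensor $\mathcal R$ is parallel. Let Assumption 1 hold with $k=2$, and let $0<\epsilon<1/12$. Then Algorithm 2 reaches $\|F\|\le\epsilon G$ in $O(\sqrt N+\log\log(1/\epsilon))$ queries, with an absolute constant.*

*Proof.* The main observation is that $L_2$ bounds the curvature in the direction of $F$. Define
$$\sigma(\xi)=\max_{\|u\|=1}\big(-\langle\mathcal R(u,\xi)\xi,u\rangle\big)^{1/2}.$$
For fixed $u$, the expression in parentheses is a nonnegative quadratic form in $\xi$. So $\sigma$ is a seminorm on each tangent space, and parallel transport preserves it. The Ricci identity $\mathcal R(u,v)F=\nabla^2_{u,v}F-\nabla^2_{v,u}F$ gives
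$$\sigma(F)^2\le2L_2\|F\|\quad\text{on }\mathcal B.$$

Let $\tau=\mu\eta=(8N_p)^{-1/2}$. Let $z=\operatorname{Exp}_p(-\eta w)$ be the exact proximal point, so that $w=\Gamma_z^pF(z)$. With $\delta=\|F(p)-w\|/g$, Lemma 3.1 gives
$$\|F(z)\|\le g\,(1-\tau/8-\delta^2/4).\tag{5.1}$$

Both $\sigma(F(p))$ and $\sigma(w)$ are at most $\sqrt{2L_2g}$. Hence $\sigma(\eta\xi)\le\frac12$ for every $\xi$ on the segment from $F(p)$ to $w$. Along the corresponding geodesics, the Jacobi equation has constant coefficients in a parallel frame. It follows that
$$\|\mathrm D\operatorname{Exp}_p(-\eta\xi)\|\le2\sinh\tfrac12\le\sqrt2,$$
and therefore $d(q,z)^2\le2\eta^2g^2\delta^2$.

By (2.4) and (5.1),
$$\min\Phi\le\Phi(\operatorname{Exp}_q^{-1}z)\le\|F(z)\|+L_2\,d(q,z)^2\le(1-\tau/8)\,g.$$
The minimizer thus has $\|s\|\le\sqrt{2g/L_2}=4\eta g$, so the last step stays in $\mathcal B$ by (2.3). Applying (2.4) again gives $\|F(p^+)\|\le\min\Phi\le(1-\tau/8)g$.

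Halving $g$ takes $O(\sqrt{N_p})$ iterations, and these counts sum to $O(\sqrt N)$. ∎

**Remark 5.2.** The manifold in Proposition 4.2 has parallel curvature. The term $\sqrt N$ in Theorem 5.1 is therefore optimal among curvature-free bounds for deterministic methods, up to one logarithm.

## 6. Convergence on complete manifolds

Without a sign condition on the curvature, (H1) and (H2) fail. Lemma 3.1 still holds, and it already improves the exponent $1$ of Hamiltonian descent.

**Theorem 6.1.** *Let $\mathcal M$ be any complete Riemannian manifold. Let Assumption 1 hold with $k=2$, and let $0<\epsilon<1/12$. While $N_p>1$, update*
$$p^+=\operatorname{Exp}_p(-\eta w),\qquad w=(\mathrm{id}+\eta\nabla F(p))^{-1}F(p),\qquad\mu\eta=(2N_p^2)^{-1/3},$$
*and then switch to Newton steps. This reaches $\|F\|\le\epsilon G$ in $O(N^{2/3}+\log\log(1/\epsilon))$ queries, with an absolute constant.*

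*Proof.* Let $\tau=\mu\eta\le1$. Monotonicity gives $\|w\|\le g$, so the step stays in $\mathcal B$ by (2.3). Since $w=F(p)+\nabla F(p)[-\eta w]$, (2.4) bounds the error in Lemma 3.1 by
$$\|E\|\le\tfrac12L_2\eta^2g^2=\tfrac12\tau^2N_p\,g.$$
The choice of $\tau$ makes $\|E\|^2\le\tau g^2/8$. Hence $\|F(p^+)\|^2\le(1-\tau/8)g^2$. Halving $g$ takes $O(N_p^{2/3})$ iterations, and these counts sum to $O(N^{2/3})$. ∎

## 7. Concluding remarks

On Hadamard manifolds, the deterministic higher-order query complexity of g-convex-concave problems equals $N^{2/(3k-1)}+\min\{\zeta,N^{1/k}\}$ up to logarithmic factors. The upper bound comes from measuring progress by the Hamiltonian. Curvature then affects only how well a gradient step predicts the proximal point.

Three questions remain open. On general complete manifolds, our results place the curvature-free second-order exponent for strongly g-convex-concave problems between $1/2$ and $2/3$, but do not determine it. We have not bounded the arithmetic cost of (3.1), which is a linear system when $k=2$ and $\mathcal M$ is flat. Finally, our upper bounds rely on monotonicity and do not cover the nonconvex problem classes of [9].

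## References

[1] J. Abernethy, K. A. Lai, and A. Wibisono, *Last-iterate convergence rates for min-max optimization*, arXiv:1906.02027, 2019.

[2] B. Bullins and K. A. Lai, *Higher-order methods for convex-concave min-max optimization and monotone variational inequalities*, SIAM J. Optim., 32 (2022).

[3] Y. Cai, M. I. Jordan, T. Lin, A. Oikonomou, and E.-V. Vlatakis-Gkaragkounis, *Curvature-independent last-iterate convergence for games on Riemannian manifolds*, arXiv:2306.16617, 2023.

[4] J. Cheeger and D. G. Ebin, *Comparison Theorems in Riemannian Geometry*, North-Holland, 1975.

[5] L. Chen, C. Liu, L. Luo, and J. Zhang, *Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity*, in Conference on Learning Theory, 2025.

[6] C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, in Conference on Learning Theory, 2022.

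[7] L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, in Advances in Neural Information Processing Systems, 2021.

[8] A. Han, *The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity*, arXiv:2608.06719, 2026.

[9] A. Han, B. Mishra, P. Jawanpuria, P. Kumar, and J. Gao, *Riemannian Hamiltonian methods for min-max optimization on manifolds*, arXiv:2204.11418, 2022.

[10] Z. Hu, G. Wang, X. Wang, A. Wibisono, J. Abernethy, and M. Tao, *Extragradient type methods for Riemannian variational inequality problems*, arXiv:2309.14155, 2023.

[11] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[12] M. I. Jordan, T. Lin, and E.-V. Vlatakis-Gkaragkounis, *First-order algorithms for min-max optimization in geodesic metric spaces*, arXiv:2206.02041, 2022.

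[13] C. Li, G. López, and V. Martín-Márquez, *Monotone vector fields and the proximal point algorithm on Hadamard manifolds*, J. London Math. Soc., 79 (2009). Background for the proximal steps of Section 3.

[14] Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, and Z. Lin, *Near-optimal higher-order oracle complexity for convex–concave minimax optimization*, arXiv:2609.28246, 2026.

[15] L. Mescheder, S. Nowozin, and A. Geiger, *The numerics of GANs*, in Advances in Neural Information Processing Systems, 2017.

[16] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim., 22 (2012).

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] Y. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007).

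[19] C. Roux, D. Martínez-Rubio, and S. Pokutta, *Implicit Riemannian optimism with applications to min-max problems*, arXiv:2501.18381, 2025.

[20] P. Zhang, J. Zhang, and S. Sra, *Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm*, arXiv:2202.06950, 2022.
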